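# Identification and Estimation of Bi-Directional MR under Unknown Selection on the Traits

Claude

*Autonomous unpublished manuscript*

## Abstract

One-sample bi-directional Mendelian randomization (MR) is often applied to volunteers, whose participation may depend on both traits. Such selection can make two unrelated traits look like a feedback loop with valid instruments. We ask whether a real loop can be told from this artifact using the participants alone. We show that it can, although the selection function, the error distribution and the valid instruments are all unknown. A variant's effect on the two traits is identified for every error law and selection function in our model if and only if the effects of the other variants span the plane. Two valid instruments per direction therefore suffice. We give an estimator that is $\sqrt n$-consistent with no smoothness condition on the selection function. For weak variants of strength $\tau$, we find the sample size needed for consistency. It is $n\gg\tau^{-2}$, as without selection, unless a nontrivial linear mixing makes the two errors independent. In that case it is $n\gg\tau^{-4}$.

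## 1 Introduction

Bi-directional MR uses genetic variants as instrumental variables (IVs) to estimate the effects of two traits on each other. Xie et al. (2024), building on Silva and Shimizu (2017), showed that both effects are generically identified if each direction has two valid IVs among the candidates. They find these IVs with a leave-one-out pseudo-residual test. Other approaches restrict the distribution of genetic effects or use plurality-type rules (Darrous et al., 2021; Li and Ye, 2022; Li et al., 2024; Mo and Zhao, 2026). None of these identification results models how individuals enter the study.

Participation that depends on the traits biases genetic associations (Munafò et al., 2018). It also makes independent variants dependent, a situation that Xie et al. leave for future work. Section 3.1 shows that the result can be a spurious loop whose IVs pass their test.

Existing corrections follow three main strategies. The first reweights by participation probabilities, which requires information about non-participants (Gkatzionis and Burgess, 2019). The second uses an additional instrument for selection (Gkatzionis et al., 2022). The third estimates a linear bias term under assumptions on the genetic architecture (Mahmoud et al., 2022).

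Two works outside MR are closest to ours. Evans and Didelez (2015) recover a distribution from a selected sample by using independences known to hold before selection. We use their idea. Their results are generic and concern discrete variables, so the selection mechanism has finitely many parameters. Zhang et al. (2016) allow an unknown selection function in an additive noise model for one unconfounded cause–effect pair, where Gaussian noise is an exceptional case. More recent work treats average treatment effects under selection (Qiu et al., 2026) and scalar regression under unknown truncation (Kouridakis et al., 2026). To our knowledge, no earlier result combines unknown selection with feedback, unmeasured confounding and invalid IVs.

Our contributions are as follows.

1. We give a necessary and sufficient rank condition for identifying genetic effects under unknown selection. It implies that the bi-directional model is identified for every positive error density, including the Gaussian.
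2. We give an algorithm that recovers the valid IV sets and estimates both effects at rate $n^{-1/2}$, even if the selection function is merely measurable.
3. We determine the sample size required with weak variants. It takes one of two orders, and we characterize the error laws that give each.

## 2 Model Definition

### 2.1 The Source Population

Let $\mathbf G\in\{0,1,2\}^m$ be the genotypes. As in Xie et al. (2024),

$$
X=Y\beta_{Y\to X}+\mathbf G^\top\boldsymbol\gamma_X+\varepsilon_X,\qquad
Y=X\beta_{X\to Y}+\mathbf G^\top\boldsymbol\gamma_Y+\varepsilon_Y, \tag{1}
$$

with $\beta_{X\to Y}\beta_{Y\to X}\ne1$. The errors $\varepsilon=(\varepsilon_X,\varepsilon_Y)^\top$ may be dependent through unmeasured confounders. Linear effects of variants through these confounders are included in $\gamma_j=(\gamma_{X,j},\gamma_{Y,j})^\top$. The variant $G_j$ is *valid for $X\to Y$* if $\gamma_{X,j}\neq0=\gamma_{Y,j}$, and *valid for $Y\to X$* if $\gamma_{Y,j}\ne0=\gamma_{X,j}$.

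With $Z=(X,Y)^\top$, the reduced form is

$$
Z=\Pi\mathbf G+e,\qquad \pi_j=T\gamma_j,\quad e=T\varepsilon,\quad
T=\frac{1}{1-\beta_{X\to Y}\beta_{Y\to X}}\begin{pmatrix}1&\beta_{Y\to X}\\ \beta_{X\to Y}&1\end{pmatrix}.
$$

Here $\pi_j$ is the $j$th column of $\Pi$. We write $\Pi_{-j}$ for the other columns and $\beta=(\beta_{X\to Y},\beta_{Y\to X})$.

**Assumption 1 (Source Population).** $G_1,\dots,G_m,e$ are mutually independent. Each $q_j(a)=P(G_j=a)$, $a=0,1,2$, is positive. The error $e$ has a density $p$ that is positive almost everywhere (a.e.).

Independence of $e$ and $\mathbf G$ is stronger than the uncorrelatedness needed for two-stage least squares (TSLS). It holds in the simulation model of Xie et al.

### 2.2 The Selected Sample

Let $S$ indicate participation, with $P(S=1\mid Z,\mathbf G)=s(Z)$ for an unknown measurable $s:\mathbb R^2\to[0,1]$. Put $P_S=P(S=1)$. We observe $n$ independent participants, with density

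$$
f(z,g)=P_S^{-1}\,s(z)\,p(z-\Pi g)\prod_j q_j(g_j). \tag{2}
$$

Nothing is known about non-participants, including their number and their allele frequencies.

**Assumption 2 (Overlap).** Either $s>0$ a.e., or $p$ is real-analytic and $s>0$ a.e. on a half-plane.

The second option covers studies that recruit only above a threshold of one trait.

***Goal.*** We ask whether $f$ determines the valid IV sets and $\beta$. A quantity is *identified* if it is the same in all models that satisfy the stated assumptions and yield the same $f$.

## 3 Identifiability under Selection

All proofs are in the Appendix.

### 3.1 A Motivating Example

Let $\phi_V$ be the $N(0,V)$ density. Expanding the squares gives, as functions of $(z,g)$,

$$
\phi_I(z-\Pi g)\ \propto\ \phi_V(z-V\Pi g)\,
e^{z^\top(V^{-1}-I)z/2}\,e^{g^\top\Pi^\top(V-I)\Pi g/2}. \tag{3}
$$

Take four i.i.d. variants, independent standard normal errors, a small $\tau>0$, and two unrelated traits:

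$$
X=\tau(G_1+G_2)+\varepsilon_X,\qquad Y=\tau(G_3+G_4)+\varepsilon_Y,\qquad s(x,y)=e^{-(x-y)^2/2}.
$$

**Observation 1.** Apply (3) with $V=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}$. The participants follow exactly the model

$$
X=\tfrac12Y+\tfrac\tau2(G_1+G_2)+\varepsilon_X',\qquad
Y=\tfrac12X+\tfrac\tau2(G_3+G_4)+\varepsilon_Y',
$$

with Gaussian errors independent of $\mathbf G$. By symmetry, $G_1$ and $G_2$ have the same TSLS estimand, and so do $G_3$ and $G_4$. Both pairs therefore pass the pseudo-residual test. Both estimands tend to $1/2$ as $\tau\to0$, although the true effects are zero.

**Observation 2.** The only trace of selection is a factor $\exp\{-\tau^2(g_1+g_2-g_3-g_4)^2/6\}$ in the genotype law. Consider a participant with $G_1=0$ and traits $r$, and one with $G_1=1$ and traits $r+t$. If $t$ is the true effect $(\tau,0)$, their remaining genotypes have the same conditional law. If $t$ is the apparent effect $(2\tau/3,\tau/3)$, they do not.

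Observation 1 shows that identification fails if variants may be arbitrarily dependent in the source population. Observation 2 suggests how to use their independence.

### 3.2 Main Identification Results

Fix $j$. Let $H=H(\mathbf G)$ be the vector of indicators $1\{G_k=b\}$ for $k\ne j$ and $b=1,2$. Define the observable functions

$$
F_a(z)=\sum_{g:\,g_j=a}f(z,g),\qquad F^H_a(z)=\sum_{g:\,g_j=a}H(g)f(z,g).
$$

**Definition 1 (Matched Pseudo-Residual).** For $t\in\mathbb R^2$, the pseudo-residual is $Z-tG_j$. Its *imbalance* is

$$
D_t(r)=F_1^H(r+t)F_0(r)-F_1(r+t)F_0^H(r).
$$

Thus $D_t=0$ says that participants with $G_j=0$ and $G_j=1$, once matched on the pseudo-residual, have the same genotype frequencies at every other variant.

**Proposition 1 (Identifying Genetic Effects).** Under Assumption 1, $D_{\pi_j}=0$ a.e. If Assumption 2 also holds and $\operatorname{rank}\Pi_{-j}=2$, then $\pi_j$ is the only $t$ with $D_t=0$ a.e.

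The rank condition cannot be weakened.

**Theorem 1 (Leave-One-Out Rank Condition).** Fix $\Pi$ and $j$ with $\pi_j\neq0$. Then $\pi_j$ is identified for all $(p,q,s)$ satisfying Assumptions 1 and 2 if and only if $\operatorname{rank}\Pi_{-j}=2$.

Passing from $\Pi$ to $\beta$ requires two further assumptions.

**Assumption 3 (Valid IV Sets).** (i) Each direction has at least two valid IVs. (ii) No $\gamma_j$ is zero, and for $j\ne k$ the vectors $\gamma_j,\gamma_k$ are parallel only if both variants are valid for the same direction.

**Assumption 4 (Stability).** $|\beta_{X\to Y}\beta_{Y\to X}|<1$.

Assumption 3 corresponds to Assumptions 1 and 2 of Xie et al., except that we require (i) even when an effect is zero. Assumption 4 follows from their variance assumption by multiplying its two inequalities. Orienting a loop by stability goes back to Lacerda et al. (2008).

**Theorem 2 (Identifiability of Bi-Directional MR under Selection).** Under Assumptions 1–4, the matrix $\Pi$, the two valid IV sets, their directions and both causal effects are identified.

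In one-directional MR, invalid IVs turn out to be useful.

**Corollary 1.** Suppose that $\beta_{Y\to X}=0$ is known, that at least two IVs are valid for $X\to Y$, and that Assumptions 1, 2 and 3(ii) hold. If some variant is invalid for $X\to Y$, then $\beta_{X\to Y}$ is identified. If all variants are valid, there are $p$ and $s$ for which it is not.

## 4 The Matched Pseudo-Residual Algorithm

The algorithm takes a bandwidth $h$ and a large constant $K$. Let $\kappa:\mathbb R^2\to\mathcal F$ be the feature map of the Gaussian kernel, so that $\langle\kappa(z),\kappa(z')\rangle=e^{-|z-z'|^2/2}$. All norms below can be computed from this kernel. The construction combines pairwise differencing (Ahn and Powell, 1993) with kernel embeddings (Gretton et al., 2012).

### 4.1 Step I: Estimating the Genetic Effects

For each $j$, compute

$$
\hat\Psi(t)=\frac1{n(n-1)h^2}\sum_{i\ne i'}1\{G_{ij}=1,\ G_{i'j}=0,\ \|Z_i-Z_{i'}-t\|_\infty\le h/2\}\,(H_i-H_{i'})\otimes\kappa(Z_{i'}).
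$$

Let $\hat\pi_j$ minimize $\|\hat\Psi(t)\|$ over the grid points $t\in h\mathbb Z^2$ with $|t|\le K$. Neither $s$ nor $p$ is estimated.

### 4.2 Step II: Finding Valid IV Sets, Directions and Effects

1. Link $j$ and $k$ if the sine of the angle between $\hat\pi_j$ and $\hat\pi_k$ is at most $1/K$. Keep the connected components with at least two members. Report failure unless there are exactly two.
2. Take one member from each. Name them $j,k$ so that $|\hat\pi_{j,X}\hat\pi_{k,Y}|\ge|\hat\pi_{j,Y}\hat\pi_{k,X}|$. Assign the component of $j$ to $X\to Y$ and that of $k$ to $Y\to X$.
3. Output $\hat\beta_{X\to Y}=\hat\pi_{j,Y}/\hat\pi_{j,X}$ and $\hat\beta_{Y\to X}=\hat\pi_{k,X}/\hat\pi_{k,Y}$.

### 4.3 Correctness of the Algorithm

**Assumption 5 (Regular Errors).** $L=\log p$ is twice continuously differentiable with bounded Hessian.

Gaussian and Student densities qualify. To cover weak variants, let $\Pi=\tau\Pi^0$ with $\tau=\tau_n\in(0,1]$, and keep $\Pi^0,\beta,p,q,s$ fixed.

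**Theorem 3 (Correctness).** Suppose that Assumptions 1–5 hold and $n\tau^4\to\infty$. Take $h=1/(\tau\sqrt n)$ and any sufficiently large $K$. With probability tending to one, the algorithm returns the two valid IV sets with their correct directions. Moreover,

$$
\hat\beta-\beta=O_P\!\left(\frac1{\tau^2\sqrt n}\right).
$$

In particular, for a fixed model ($\tau=1$) the rate is $n^{-1/2}$.

## 5 Discussion: The Cost of Selection with Weak Variants

Without selection, TSLS with valid IVs is consistent when $n\tau^2\to\infty$. This condition is also necessary, because under Assumption 5 two choices of $\Pi^0$ differ by $O(\tau^2)$ in Kullback–Leibler divergence per observation. Theorem 3 asks for much more. Whether more is needed depends on one property of the errors.

**Definition 2 (Oblique Split).** The errors have an *oblique split* if $A\varepsilon$ has independent coordinates for some invertible $A$ that is neither diagonal nor anti-diagonal.

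Gaussian errors always have an oblique split. In contrast, let $\varepsilon=(U+\varepsilon_1,U+\varepsilon_2)^\top$ with $U,\varepsilon_1,\varepsilon_2$ independent, nondegenerate and non-Gaussian. Any two nonzero linear forms in $\varepsilon$ share one of these three sources. By the Darmois–Skitovich theorem, a source shared by two independent linear forms is Gaussian (Kagan et al., 1973). So these errors have no split.

**Theorem 4 (Sample Size Dichotomy).** Suppose that Assumptions 1–5 hold, $e$ has finite variance, and $\tau\to0$.

(a) If the errors have no oblique split, the estimator below, with $K$ sufficiently large, is consistent for the valid IV sets, their directions and $\beta$ whenever $n\tau^2\to\infty$.

(b) If they have an oblique split, there is $c>0$ with the following property. For each $n$ there is a second model satisfying Assumptions 1–5, with the same valid IV sets, such that every estimator errs by at least
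$$c\min\{1,\,1/(\tau^2\sqrt n)\}$$
with probability at least $1/4$ under one of the two models. If $n\tau^4$ is bounded, the second model can be chosen independent of $n$, apart from the factor $\tau$.

Part (b) matches the rate in Theorem 3.

The idea behind (a) is as follows. Selection does not affect $E[G_k\mid Z=z]$, and to first order the gradient of this function is $-\operatorname{Var}(G_k)\nabla^2L(z)\pi_k$. Symmetry of the Hessian gives a linear equation for $(\pi_j,\pi_k)$ in terms of two such gradients. The equation leaves a common scale free, but causal effects are ratios.

We estimate the gradients by density-weighted average derivatives (Powell et al., 1989). Let $\hat v_k$ be the sample variance of $G_k$, take $h=(n\tau^2)^{-1/12}$, and set

$$
\hat\Phi_k=\frac{1}{n(n-1)h^4\hat v_k}\sum_{i\ne i'}1\{\|Z_i-Z_{i'}\|_\infty\le h/2\}\,(G_{ik}-G_{i'k})\,(Z_i-Z_{i'})\otimes\kappa(Z_{i'})\ \in\mathcal F^2 .
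$$

Cluster the $\hat\Phi_k$ by angle as in item 1 of Step II, and take one index from each cluster, say $j$ and $k$. Minimize

$$
\|t^\top\hat\Phi_k-t'^\top\hat\Phi_j\|\quad\text{over } |t|=1,\ \ 1/K\le|t'|\le K. \tag{4}
$$

Finish with items 2 and 3 of Step II, using the minimizers in place of $\hat\pi_j,\hat\pi_k$.

## 6 Conclusion

Selection on the traits can imitate feedback, but independence of the variants in the source population separates the two. Two valid IVs per direction identify both effects, and the parametric rate is attainable. With weak variants, selection raises the order of the required sample size exactly when the errors have an oblique split.

The results are asymptotic with a fixed number of variants, and we report no experiments or confidence intervals. They rely on additive genetic effects. They do not cover assortative mating or selection on unmeasured heritable traits.

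## References

- Ahn, H. and Powell, J. L. (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. *Journal of Econometrics* 58.
- Darrous, L., Mounier, N. and Kutalik, Z. (2021). Simultaneous estimation of bi-directional causal effects and heritable confounding from GWAS summary statistics. *Nature Communications* 12.
- Evans, R. J. and Didelez, V. (2015). Recovering from selection bias using marginal structure in discrete models. *UAI Workshop on Advances in Causal Inference*.
- Gkatzionis, A. and Burgess, S. (2019). Contextualizing selection bias in Mendelian randomization: how bad is it likely to be? *International Journal of Epidemiology* 48.
- Gkatzionis, A. et al. (2022). Using instruments for selection to adjust for selection bias in Mendelian randomization. arXiv:2208.02657.
- Gretton, A. et al. (2012). A kernel two-sample test. *JMLR* 13.
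- Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.
- Kouridakis, A., Mehrotra, A., Kalavasis, A. and Caramanis, C. (2026). Linear regression with unknown truncation beyond Gaussian features. arXiv:2602.12534.
- Lacerda, G., Spirtes, P., Ramsey, J. and Hoyer, P. O. (2008). Discovering cyclic causal models by independent components analysis. *UAI*.
- Li, S. and Ye, T. (2022). A focusing framework for testing bi-directional causal effects with GWAS summary data. arXiv:2203.06887.
- Li, W. et al. (2024). Discovery and inference of possibly bi-directional causal relationships with invalid instrumental variables. arXiv:2407.11646.
- Mahmoud, O. et al. (2022). A robust method for collider bias correction in conditional genome-wide association studies. *Nature Communications* 13.
- Mo, L. and Zhao, Q. (2026). Identification and inference of bi-directional causal effects in Mendelian randomization without instrument selection. arXiv:2611.18291.
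- Munafò, M. R. et al. (2018). Collider scope: when selection bias can substantially influence observed associations. *International Journal of Epidemiology* 47.
- Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. *Econometrica* 57.
- Qiu, Y., Kovačević, F., Huang, S., Spirtes, P. and Locatello, F. (2026). Towards a holistic understanding of selection bias for causal effect identification. arXiv:2605.13430.
- Silva, R. and Shimizu, S. (2017). Learning instrumental variables with structural and non-Gaussianity assumptions. *JMLR* 18.
- Theis, F. J. (2004). A new concept for separability problems in blind source separation. *Neural Computation* 16.
- Xie, F., Yao, Z., Xie, L., Zeng, Y. and Geng, Z. (2024). Identification and estimation of the bi-directional MR with some invalid instruments. arXiv:2407.07933.
- Zhang, K., Zhang, J., Huang, B., Schölkopf, B. and Glymour, C. (2016). On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. *UAI*.

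## Appendix A: Proofs

Positive constants $c,C$ may change from line to line. They do not depend on $n$ or $\tau$.

### A.1 Proof of Proposition 1

Let $R=Z-\pi_jG_j$. In the source population, let $\nu$ be its density and let $\mu(r)=E[H\mid R=r]$. Note that $\nu>0$ a.e.

**Lemma 1.** If $\operatorname{rank}\Pi_{-j}=2$ and $\mu(\cdot+\delta)=\mu$ a.e., then $\delta=0$.

*Proof.* Put $\rho(r)=\nu(r+\delta)/\nu(r)$. Fix $k\ne j$ and let $\nu_k$ be the density of $R-\pi_kG_k$. Then

$$
P(G_k=b\mid R=r)=q_k(b)\,\nu_k(r-b\pi_k)/\nu(r).
$$

This function has period $\delta$ for $b=1,2$, and hence for $b=0$. Therefore

$$
\frac{\nu_k(r+\delta-b\pi_k)}{\nu_k(r-b\pi_k)}=\rho(r)\quad\text{a.e.}
$$

Comparing $b=0$ with $b=1$ gives $\rho(r-\pi_k)=\rho(r)$ a.e. So $\rho$ is invariant under the lattice $\Lambda$ generated by two linearly independent columns of $\Pi_{-j}$.

Let $\bar\nu(r)=\sum_{\omega\in\Lambda}\nu(r+\omega)$. It integrates to one over a lattice cell, so $0<\bar\nu<\infty$ a.e. Invariance of $\rho$ gives $\bar\nu(r+\delta)=\rho(r)\bar\nu(r)$. Hence $\nu/\bar\nu$ has period $\delta$.

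Summing over cells shows that $\int_{\mathbb R^2}\nu/\bar\nu$ equals the area of one cell, which is positive and finite. A nonnegative function with a nonzero period has integral $0$ or $\infty$. Thus $\delta=0$. ∎

In the source population, $G_j$ is independent of $(R,H)$. Hence

$$F_a(z)=P_S^{-1}q_j(a)s(z)\nu(z-a\pi_j),\qquad F_a^H(z)=F_a(z)\,\mu(z-a\pi_j).$$

With $\delta=t-\pi_j$, this gives

$$
D_t(r)=P_S^{-2}q_j(0)q_j(1)\,s(r)s(r+t)\,\nu(r)\nu(r+\delta)\,[\mu(r+\delta)-\mu(r)]. \tag{5}
$$

So $D_{\pi_j}=0$.

Conversely, suppose $D_t=0$ a.e. If $s>0$ a.e., then $\mu$ has period $\delta$. In the other case of Assumption 2, $s(r)s(r+t)>0$ a.e. on a half-plane. Both $\nu$ and $\nu\mu$ are finite linear combinations of translates of $p$, so $\nu(r)\nu(r+\delta)[\mu(r+\delta)-\mu(r)]$ is analytic. It vanishes on a half-plane, hence everywhere, and again $\mu$ has period $\delta$. Lemma 1 gives $t=\pi_j$. ∎

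### A.2 Proof of Theorem 1

*Sufficiency.* A second model with the same $f$ has the same $D_t$. The first part of Proposition 1, applied to that model, gives $D_{\tilde\pi_j}=0$. The second part, applied to the true model, gives $\tilde\pi_j=\pi_j$.

*Necessity.* If $\operatorname{rank}\Pi_{-j}<2$, choose $w\ne0$ with $w^\top\Pi_{-j}=0$. Take $p=\phi_I$ and $s(z)=e^{-|z|^2/2}$. For small $\eta>0$, set

$$
V=\begin{cases}I+\eta\,ww^\top,&w^\top\pi_j\ne0,\\ I+\eta\,(w\pi_j^\top+\pi_jw^\top),&w^\top\pi_j=0.\end{cases}
$$

In both cases $V\pi_j\ne\pi_j$, and $\Pi^\top(V-I)\Pi$ vanishes outside its $(j,j)$ entry. The last factor of (3) can therefore be absorbed into $q_j$. By (3), the same $f$ arises from this modified $q$ together with

$$\tilde\Pi=V\Pi,\qquad \tilde p=\phi_V,\qquad \tilde s(z)=e^{-z^\top(2I-V^{-1})z/2}.$$

For small $\eta$, the matrix $V$ is positive definite and $0<\tilde s\le1$. ∎

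### A.3 Proofs of Theorem 2 and Corollary 1

The columns of valid IVs are nonzero multiples of $(1,\beta_{X\to Y})^\top$ or of $(\beta_{Y\to X},1)^\top$. These two vectors are linearly independent. By Assumption 3(i), deleting one column leaves a column of each kind. Theorem 1 then identifies $\Pi$.

By Assumption 3(ii), the classes of parallel columns with at least two members are exactly the two valid IV sets. If $j$ is valid for $X\to Y$ and $k$ for $Y\to X$, then

$$
|\pi_{j,Y}\pi_{k,X}|=|\beta_{X\to Y}\beta_{Y\to X}|\,|\pi_{j,X}\pi_{k,Y}|<|\pi_{j,X}\pi_{k,Y}|.
$$

Exchanging $j$ and $k$ reverses the inequality, so it determines the directions. The effects are $\pi_{j,Y}/\pi_{j,X}$ and $\pi_{k,X}/\pi_{k,Y}$. This proves Theorem 2.

For the corollary, suppose some variant is invalid. Then $\operatorname{rank}\Pi_{-j}=2$ for every valid $j$, so the valid columns are identified. They are parallel and have nonzero first coordinate. By Assumption 3(ii), they are also valid for $X\to Y$ in any competing one-directional model, and their slope is $\beta_{X\to Y}$.

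If all variants are valid, use the second case of the construction in A.2. All columns of $V\Pi$ are parallel to $\pi_j+\eta|\pi_j|^2w$. For small $\eta$, this is a one-directional model with only valid IVs and a different effect. ∎

### A.4 Proof of Theorem 3

We use four elementary facts.

- **(F1)** $p$ is bounded. Assumption 5 gives $p(z+v)+p(z-v)\ge2p(z)e^{-C|v|^2}$, and we integrate over $v$.
- **(F2)** $\nabla L$ has no period $\delta\ne0$. Otherwise $p(\cdot+\delta)/p$ is constant. The constant is one by integration, and a density cannot be periodic.
- **(F3)** If $u$ is integrable and $\int u\,\kappa=0$, then $u=0$ a.e. Indeed, $\|\int u\,\kappa\|^2$ is the integral of the squared modulus of the Fourier transform of $u$ against a Gaussian density.
- **(F4)** Suppose $u_n\to u$ in $L^1$, and the $w_n$ are uniformly bounded and converge to $w$ in measure on bounded sets. Then $u_nw_n\to uw$ in $L^1$. Translates $s(\cdot+t_n)$ converge in this sense when $t_n$ converges.

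Fix $j$ and put $\Psi(t)=\int D_t(r)\otimes\kappa(r)\,dr$. Then $E\hat\Psi(t)$ is the average of $\Psi(t+v)$ over $v\in[-h/2,h/2]^2$.

**Lemma 2.** There is a continuous, nowhere zero function $Q$ on the compact set $\{(\tau,\ell,u):0\le\tau\le1,\ 0\le\ell\le3K,\ |u|=1\}$ such that

$$\Psi(\pi_j+\ell u)=\tau\ell\,Q(\tau,\ell,u).$$

*Proof.* Let $W=\sum_{k\ne j}\pi_k^0G_k$, so that $\nu_\tau(r)=E\,p(r-\tau W)$. Given $R=r$, the other genotypes have probabilities proportional to $p(r-\tau W)\prod_{k\ne j}q_k(g_k)$. Write $\operatorname{Cov}_{\tau,r}$ for covariance under this law. Differentiation gives

$$
\nabla\mu_\tau(r)=\operatorname{Cov}_{\tau,r}\big(H,\nabla L(r-\tau W)\big)=\tau J_\tau(r),
$$

where

$$
J_\tau(r)=-\operatorname{Cov}_{\tau,r}\Big(H,\int_0^1\nabla^2L(r-\theta\tau W)\,W\,d\theta\Big). \tag{6}
$$

The function $J$ is bounded and jointly continuous on $[0,1]\times\mathbb R^2$, with $J_0(r)=-\operatorname{Cov}(H,W)\nabla^2L(r)$. By (5), the claimed identity holds with

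$$
Q=\frac{q_j(0)q_j(1)}{P_S^2}\int s(r)\,s(r+\tau\pi_j^0+\ell u)\,\nu_\tau(r)\,\nu_\tau(r+\ell u)\Big[\int_0^1J_\tau(r+\theta\ell u)\,u\,d\theta\Big]\otimes\kappa(r)\,dr .
$$

The probability $P_S$ is continuous and positive in $\tau\in[0,1]$, and $\tau\mapsto\nu_\tau$ is continuous in $L^1$. So $Q$ is continuous by (F1) and (F4).

Suppose $Q=0$ at some point. By (F3), the bracket vanishes a.e. where both factors $s$ are positive. By Assumption 2 it then vanishes everywhere, using continuity in the first case and analyticity in the second.

If $\tau>0$, this means that $\mu_\tau$ has period $\ell u$ (when $\ell>0$) or is constant along $u$ (when $\ell=0$). Both contradict Lemma 1.

If $\tau=0$, note that $W$ is a linear function of $H$ and has nonsingular covariance. So $\operatorname{Cov}(H,W)$ is injective on $\mathbb R^2$. Then $\nabla L$ has a nonzero period, contradicting (F2). ∎

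**Lemma 3.** If $n^{-1/2}\le h\le1$, then $\sup_tE\|\hat\Psi(t)-E\hat\Psi(t)\|^4\le Cn^{-2}$.

*Proof.* For an ordered pair $a=(i,i')$, let $\xi_a$ be the centered summand in $\hat\Psi(t)$, and let $I_a=1\{\|Z_i-Z_{i'}-t\|_\infty\le h/2\}$. By (F1), the density of $Z$ among participants is bounded uniformly in $\tau$. So the conditional mean of $I_a$ given either member of the pair is at most $Ch^2$, and $\|\xi_a\|\le C(I_a+h^2)$. Expand

$$
E\Big\|\sum_a\xi_a\Big\|^4=\sum_{a_1,\dots,a_4}E\,\langle\xi_{a_1},\xi_{a_2}\rangle\langle\xi_{a_3},\xi_{a_4}\rangle .
$$

View $a_1,\dots,a_4$ as the edges of a multigraph on the individuals. A term vanishes if one edge shares no vertex with the other three. Every remaining multigraph has some number $v$ of vertices and $b\le2$ components.

Keep the $v-b\le4$ edges of a spanning forest and bound the other factors by constants. Integrating out leaves one at a time bounds the term by $Ch^{2(v-b)}$. There are finitely many shapes, each with at most $n^v$ labelings. Each shape contributes at most

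$$Cn^b(nh^2)^{v-b}\le Cn^2(nh^2)^4.$$

Dividing by $(n(n-1)h^2)^4$ gives the bound. ∎

Now take $h=1/(\tau\sqrt n)$, so that $n^{-1/2}\le h\to0$. By Lemma 2, $Q$ is uniformly continuous and $c\le\|Q\|\le C$.

Let $t^*$ be a grid point nearest to $\pi_j$. Then $\|E\hat\Psi(t^*)\|\le C\tau h=Cn^{-1/2}$. Lemma 3 gives $\|\hat\Psi(t^*)\|=O_P(n^{-1/2})$.

Next consider a grid point $t=\pi_j+\delta$ with $|\delta|\ge Bh$. Adding $v\in[-h/2,h/2]^2$ changes the length of $\delta$ by at most $h\le|\delta|/B$, and its direction by at most $2/B$. For $B$ and $n$ large, uniform continuity of $Q$ therefore gives

$$\|E\hat\Psi(t)\|\ge c\tau|\delta|/2.$$

By Lemma 3 and Markov's inequality,

$$
P\big(\|\hat\Psi(t)\|\le c\tau|\delta|/4\big)\le\frac{C}{n^2\tau^4|\delta|^4}=\frac{Ch^4}{|\delta|^4}.
$$

Summed over all such grid points, this is at most $C/B^2$. Outside an event of that probability, all of them satisfy $\|\hat\Psi(t)\|>cB/(4\sqrt n)$. Comparing with $t^*$ and letting $B$ grow proves $\hat\pi_j-\pi_j=O_P(h)$.

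Thus $\hat\pi_j/\tau=\pi^0_j+O_P(1/(\tau^2\sqrt n))$ for every $j$. Let $K$ exceed $1+\max_j|\pi_j^0|$, and let $1/K$ be smaller than every nonzero sine between columns of $\Pi^0$. By A.3, Step II then finds the valid sets and their directions with probability tending to one. The two ratios have denominators with nonzero limits, so they inherit the rate. ∎

### A.5 Proof of Theorem 4(a)

*Limit of the statistics.* The function $m_k(z)=E[G_k\mid Z=z]$ is the same before and after selection. Let $v_k$ be the source variance of $G_k$. The computation leading to (6), now with all variants, shows that $\nabla m_k/\tau$ is uniformly bounded and converges locally uniformly to $-v_k\nabla^2L\,\pi_k^0$.

The density $f_Z$ of $Z$ among participants is uniformly bounded and converges in $L^1$ to $f_0=sp/\int sp$. The participants' genotype law converges to $q$, so $\hat v_k\to v_k$ in probability. A change of variables gives

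$$
E[\hat v_k\hat\Phi_k]=\int\!\!\int_{[-1/2,1/2]^2}f_Z(r)f_Z(r+hv)\,\frac{m_k(r+hv)-m_k(r)}{h}\;v\otimes\kappa(r)\,dv\,dr .
$$

The U-statistic $\hat v_k\hat\Phi_k$ has a kernel bounded by $Ch^{-3}$. Its variance is therefore at most $C/(nh^6)=o(\tau^2)$. Using (F4) and $\int_{[-1/2,1/2]^2}vv^\top dv=I/12$, we obtain

$$
-12\,\hat\Phi_k/\tau\ \xrightarrow{P}\ \Phi(\pi_k^0),\qquad
\Phi(\pi)=\int f_0(r)^2\,\big(\nabla^2L(r)\pi\big)\otimes\kappa(r)\,dr .
$$

The map $\Phi$ is linear. It is injective by (F3), Assumption 2 and (F2). Hence, for large $K$, clustering recovers the two valid IV sets with probability tending to one.

*Zeros of the limiting criterion.* After rescaling, the criterion (4) converges in probability, uniformly on its compact domain, to

$$\|t^\top\Phi(\pi_k^0)-t'^\top\Phi(\pi_j^0)\|.$$

For large $K$, the point $(\pi_j^0,\pi_k^0)/|\pi_j^0|$ is feasible, and it is a zero by symmetry of the Hessian. The minimizers therefore approach the zero set. It remains to show that every zero has $t\parallel\pi_j^0$ and $t'\parallel\pi_k^0$.

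Given a zero, define $M$ by $M\pi_j^0=t$ and $M\pi_k^0=t'$. Let $\mathcal N$ be the linear span of all Hessians $\nabla^2L(r)$. By (F3) and Assumption 2,

$$(\pi_j^0)^\top(M^\top N-NM)\,\pi_k^0=0\qquad\text{for all }N\in\mathcal N.$$

An antisymmetric $2\times2$ form that vanishes on a linearly independent pair is zero. Hence

$$
M^\top N=NM\qquad\text{for all }N\in\mathcal N. \tag{7}
$$

The space $\mathcal N$ contains a positive definite matrix. Otherwise, separating $\mathcal N$ from the positive definite cone gives a nonzero positive semidefinite $\Sigma$ with $\operatorname{tr}(\Sigma\nabla^2L)\equiv0$. If $\Sigma$ has rank one, $L$ is affine along a family of parallel lines. If it has rank two, $L$ is harmonic in suitable linear coordinates and bounded above, hence constant. In both cases $p$ is not integrable, a contradiction.

By (7), $M$ is therefore self-adjoint for some inner product. If $M$ is a multiple of the identity, we are done. Otherwise it has distinct real eigenvalues $\lambda_1,\lambda_2$ with eigenvectors $u_1,u_2$. Equation (7) gives

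$$(\lambda_1-\lambda_2)\,u_1^\top Nu_2=0\qquad\text{for all }N\in\mathcal N.$$

So $\partial_{u_1}\partial_{u_2}L\equiv0$, and the coordinates of $e$ in the basis $u_1,u_2$ are independent. (This link between Hessians and independence is familiar from independent component analysis; see Theis, 2004.)

These coordinates are $(u_1\ u_2)^{-1}T\varepsilon$. Since there is no oblique split, $(u_1\ u_2)^{-1}T$ is diagonal or anti-diagonal. Thus the columns of $T$ are eigenvectors of $M$. They are parallel to $\pi_j^0$ and $\pi_k^0$, which proves the claim. Items 2 and 3 of Step II depend only on the two lines, so consistency follows from A.3. ∎

### A.6 Proof of Theorem 4(b)

Let $A$ give an oblique split, and work in the coordinates $AT^{-1}z$. There the error density is $p_1(z_1)p_2(z_2)$, where $p_1$ is bounded and $L_1=\log p_1$ has bounded second derivative. The two valid directions are the columns of $A$. At least one of them lies on neither axis.

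For $\lambda=1+\eta\in(1,2]$, keep $p_2$ and $q$, and set

$$
\tilde\Pi=\operatorname{diag}(\lambda,1)\,\Pi,\qquad
\tilde p_1\propto p_1^{1/\lambda},\qquad
\tilde s(z)=s(z)\Big(\frac{p_1(z_1)}{\sup p_1}\Big)^{1-1/\lambda}.
$$

Finite variance and the Cauchy–Schwarz inequality give $\int\sqrt{p_1}<\infty$. Since $p_1^{1/\lambda}\le p_1+\sqrt{p_1}$, the density $\tilde p_1$ is well defined. Assumptions 1, 2 and 5 are preserved.

The map $\operatorname{diag}(\lambda,1)$ preserves the classes of parallel columns. It turns at least one valid direction by an angle of exact order $\eta$. For small $\eta$, the two new directions therefore define, in the original coordinates, a model (1) that satisfies Assumptions 3 and 4 with the same valid IV sets. Its effects satisfy $|\tilde\beta-\beta|\ge c\eta$.

Let $u$ be the first coordinate of $\Pi g$, so that $|u|\le C\tau$. The densities $f$ and $\tilde f$ have the same support. On it, (2) gives

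$$
\begin{aligned}
\log\frac{\tilde f(z,g)}{f(z,g)}
&=\text{const}+\frac{L_1(z_1-\lambda u)-L_1(z_1)}{\lambda}-\big[L_1(z_1-u)-L_1(z_1)\big]\\
&=\text{const}-u\int_0^1\big[L_1'(z_1-\theta\lambda u)-L_1'(z_1-\theta u)\big]\,d\theta .
\end{aligned}
$$

The last term is at most $C\eta\tau^2$ in absolute value. The constant obeys the same bound, because both densities integrate to one. Hence $\chi^2(\tilde f,f)\le C\eta^2\tau^4$.

Take $\eta=\eta_0\min\{1,1/(\tau^2\sqrt n)\}$ with $\eta_0$ small. The laws of the two samples are then within total variation distance $1/2$. The open balls of radius $|\tilde\beta-\beta|/2$ around $\beta$ and $\tilde\beta$ are disjoint. So for any estimator, the probabilities of missing the correct ball under the two models sum to at least $1/2$. This is the stated bound.

Finally, $(\tilde\Pi/\tau,\tilde\beta,\tilde p,\tilde s)$ depends on $n$ only through $\eta$. If $n\tau^4$ is bounded, $\eta$ can be a small constant. ∎
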